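# The ℓ₀ graph norm criterion for block-random subnetworks: polynomial time at λ = 1/2, 2/3, 3/4, … and a low-degree barrier at every other λ

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Covariate-related subnetworks of an $n$-node connectome can be estimated by choosing disjoint communities that maximize the covered edge weight divided by the $\lambda$th power of the number of covered pairs. We ask when this criterion can be approximately optimized in polynomial time if nothing is assumed about the false-positive edges. Suppose that the signal edges in each subnetwork follow a block model with a bounded number of blocks, and that arbitrary edges are then added. The answer depends on the arithmetic of $\lambda$. If $\lambda\in\{1/2,2/3,3/4,\dots\}$, a polynomial-time algorithm attains, with high probability, the criterion value of the signal within a factor $n^{\varepsilon}$, for any fixed $\varepsilon>0$. For every other $\lambda\in(0,1)$, such an algorithm would solve a planted problem that we prove hard for low-degree polynomials. Impossibility for all algorithms remains conditional on the hardness of that problem. The distinction disappears for subnetworks whose density is at least a fixed constant. Against these, for every $\lambda$ and without any random model, we obtain a constant-factor algorithm, and an approximation scheme for a single subnetwork. The scheme gives polynomial-time permutation bounds on false positives that hold simultaneously for all subnetworks, provided the null edges are jointly permutation invariant.

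*Keywords*: Brain connectome; Combinatorics; Dense subgraph; ℓ₀ shrinkage; Low-degree polynomials; Permutation test.

## 1. INTRODUCTION

A connectome study produces one test statistic for each pair of brain regions, but its scientific conclusions concern subnetworks. The network-based statistic reports connected components of suprathreshold edges (Zalesky *and others*, 2010). Because a few false positives can connect the whole brain, Chen *and others* (2024) proposed instead to extract disjoint dense communities by maximizing an ℓ₀ graph norm criterion with a tuning parameter $\lambda$. They suggested that an ℓ₀ penalty on edges may be cheaper to compute than its counterpart in variable selection.

Their case for the criterion rests on false positives being scattered at random. Connectome edges are dependent, however, and false positives may form hubs or modules. We therefore ask what can be computed when the background is arbitrary.

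The closest earlier work concerns a single set $S$ and the objective $W(S)/|S|^{\alpha}$, $1<\alpha<2$, which Wu *and others* (2022) applied to connectomes. Kawase and Miyauchi (2018) obtain the ratio $2n^{(\alpha-1)(2-\alpha)}$ on all inputs, which is $2n^{1/4}$ at $\alpha=3/2$. For a prescribed size $k$, Bhaskara *and others* (2010) obtain $n^{1/4+\varepsilon}$. If the best $k$-set is dense, the ratio $n^{\varepsilon}$ is attainable in polynomial time (Manurangsi and Moshkovitz, 2015), and $1+\varepsilon$ in quasi-polynomial time (Feige and Seltser, 1997, for cliques; Barman, 2018). Under the exponential time hypothesis, no constant ratio is attainable in polynomial time, even when there is a $k$-clique (Manurangsi, 2017). We know of no published approximation guarantee for the criterion with several subnetworks.

This article has three contributions. First, for block-random subnetworks of any number, size and sparsity, we approximate the criterion value of the signal within $n^{\varepsilon}$ when $1/(1-\lambda)$ is an integer. For every other $\lambda$ we prove a low-degree barrier. Second, when the subnetworks have at least constant density, we give polynomial-time algorithms with ratio $1+\varepsilon$ for one subnetwork and a constant ratio for many. In view of Manurangsi's theorem, this is a precise sense in which the penalty is cheaper than a size constraint. Third, we use the approximation scheme to obtain simultaneous permutation inference for subnetworks, however they were selected.

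## 2. METHODS

### 2.1. *Background: edge scores and the ℓ₀ criterion*

Let $V$ be a set of $n$ regions. Let $W$ be a symmetric matrix with zero diagonal and rational entries in $[0,1]$, such as indicators of suprathreshold edges or rescaled values of $-\log p_{ij}$. Write
$$W(X,Y)=\sum_{x\in X,\,y\in Y}W_{xy},\qquad W(S)=W(S,S),\qquad \rho_W(S)=W(S)/|S|^2 .$$
A *configuration* $\mathcal P=\{V_1,\dots,V_C\}$ is a family of disjoint sets of at least two nodes. All other nodes are singletons. Put $N(\mathcal P)=\sum_c|V_c|^2$ and $\rho_W(\mathcal P)=\sum_cW(V_c)/N(\mathcal P)$. The criterion is
$$F_W(\mathcal P)=\frac{\sum_c W(V_c)}{N(\mathcal P)^{\lambda}},\qquad 0<\lambda<1. \tag{2.1}$$
This is the exponential of criterion (2.7) of Chen *and others* (2024), with $|V_c|^2$ replacing $|V_c|(|V_c|-1)$ in the graph norm. The replacement changes $F_W$ by a factor of at most 2.

Throughout, $t=1/(1-\lambda)$. Then $F_W(\mathcal P)^t=N(\mathcal P)\rho_W(\mathcal P)^t$. The matching objective for one set is
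$$\Phi_W(S)=|S|\,\rho_W(S)^t=\big(W(S)/|S|^{1+\lambda}\big)^t, \tag{2.2}$$
a power of the objective of Kawase and Miyauchi with $\alpha=1+\lambda$. As they do, we assume that such powers can be compared at unit cost. Running times are polynomial in the input size when all other parameters are fixed.

### 2.2. *The general model*

A *$b$-block signal model* consists of a configuration $\mathcal P$ and a random graph with adjacency matrix $A$, all of whose edges lie inside the sets $V_c$. Each $V_c$ is divided into at most $b$ blocks. Pairs in $V_c$ are edges independently, with probabilities that depend on $c$ and on the two blocks. Block sizes and probabilities are unrestricted, and different subnetworks may be dependent. Communities and interconnected communities are both included.

We observe any $W\ge A$ (entrywise), which may be chosen after seeing $A$. This is a semi-random model in the spirit of Feige and Kilian (2001). The background may contain better subnetworks than the signal does, so the goal is to find $\hat{\mathcal P}$ with
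$$F_W(\hat{\mathcal P})\ \ge\ n^{-\varepsilon}F_A(\mathcal P). \tag{2.3}$$

**THEOREM 2.1** Fix $\lambda\in(0,1)$.

**(a)** Suppose that $t$ is an integer. For every $\varepsilon>0$ there is a deterministic polynomial-time algorithm with the following property. For fixed $b$, with probability $1-o(1)$ uniformly over $b$-block signal models, its output satisfies (2.3) for every $W\ge A$.

**(b)** Suppose that $t$ is not an integer. There are $\varepsilon,a>0$ and explicit distributions $\mathbb Q_k,\mathbb P_k$ on graphs with $k^{O(1)}$ nodes such that the following hold as $k\to\infty$.

1. After conditioning $\mathbb P_k$ on an event of probability $1-o(1)$, every polynomial $f$ in the edge indicators of degree at most $k^a/2$ satisfies
$$|\mathbb E_{\mathbb P_k}f-\mathbb E_{\mathbb Q_k}f|\le (2/k)\sqrt{\operatorname{Var}_{\mathbb Q_k}f}.$$
2. Any polynomial-time algorithm that achieves (2.3) with probability $1-o(1)$, uniformly over 2-block signal models and choices of $W\geq A$, yields a polynomial-time test of $\mathbb Q_k$ against $\mathbb P_k$ whose two error probabilities tend to zero.

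Both assertions in (b) are unconditional. Low-degree bounds such as the first are standard evidence that no efficient test exists (Kunisky *and others*, 2019), but they do not prove it. If no such test exists, then (2.3) is achievable for all $\varepsilon>0$ exactly when $\lambda\in\{1/2,2/3,3/4,\dots\}$.

To see why integers matter, observe that $|S|\rho^t$ is the expected number of common neighbors of $t$ nodes in a random graph of density $\rho$. When $t$ is an integer, an algorithm can count these neighbors. When $j-1<t<j$, the background can swamp the count for $j-1$ nodes, while $j$ typical nodes of the subnetwork have no common neighbor in it. All proofs are in the supplementary material below.

### 2.3. *Extracting subnetworks when $t$ is an integer*

Both of our search procedures use one construction. Let $1\le s\le n$ be an integer, and let $\nu\ge0$ be a vector with $\sum_y\nu_y\le1$ and $\max_y\nu_y\le1/s$. Let $B$ consist of the $s$ nodes $x$ with the largest $(W\nu)_x$. Let $B'$ consist of the $s$ nodes $y$ with the largest $W(y,B)$. Set $S(\nu,s)=B\cup B'$.

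**LEMMA 2.2** If $p$ is the $s$th largest entry of $W\nu$, then $\Phi_W(S(\nu,s))\ge4^{-t}sp^t$.

Algorithm 1 keeps a candidate set for each side of a hidden pair and always shrinks the larger one. Shrinking a candidate set by guessing nodes goes back to Feige and Seltser (1997) and Bhaskara *and others* (2010). The count of common neighbors is that of Kővári *and others* (1954) and of dependent random choice (Fox and Sudakov, 2011).

**Algorithm 1: One subnetwork, integer $t$**

*Input:* $W$ and an integer $L$. Put $\beta=n^{-1/L}$ and start from $(U,U')=(V,V)$.

1. Order the pair so that $|U|\le|U'|$. Let $\nu$ be uniform on $U'$, and record $S(\nu,s)$ for $s=1,\dots,|U|$.
2. For $\bar y\in(U')^t$ let $c(\bar y)=\sum_{x\in U}\prod_{i=1}^tW_{xy_i}$, and let $\mu$ be its average. Call $\bar y$ *heavy* if $c(\bar y)>\beta^{-t}\mu$.
3. Working downward in length, call a shorter tuple heavy if at least $\beta|U'|$ of its extensions by one node of $U'$ are heavy.
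4. For each nonheavy tuple of length $0,\dots,t-1$, let $U''$ be the set of nodes that extend it to a heavy tuple. If $U''\neq\emptyset$, recurse on $(U,U'')$.

*Output:* the recorded set with the largest $\Phi_W$.

**Algorithm 2: Several subnetworks**

*Input:* $W$ and a routine that returns one set of positive weight.

1. Apply the routine to the remaining nodes and remove its output. Repeat until no weight remains.
2. For $l\ge0$, let $\mathcal P_l$ consist of the extracted sets with density in $(2^{-l-1},2^{-l}]$.

*Output:* the nonempty $\mathcal P_l$ with the largest $F_W$.

The analysis needs only a deterministic property of the signal. Let $A$ be symmetric with $0\le A\le W$. Disjoint sets $X,Y$ of size at most $k$ form a *$(k,q,\delta)$-regular pair* if
$$A(X,Y)\ge\delta qk^2,\qquad \sum_{x,x'\in X}\Big(\sum_{y\in Y}A_{xy}A_{x'y}\Big)^t\le\delta^{-1}q^{2t}k^{t+2}, \tag{2.4}$$
and the second inequality also holds with $X$ and $Y$ exchanged. An edge of weight one is a $(1,1,\delta)$-regular pair for every $\delta\le1$.

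**THEOREM 2.3** Let $t\ge2$ be an integer, $\varepsilon>0$ and $L=\lceil 2t/\varepsilon\rceil$. Algorithm 2, with Algorithm 1 as its routine, runs in time $n^{O(tL)}$. There is $K=K(t,\varepsilon)$ such that, for all $0<\delta\le1/2$ and all families of node-disjoint $(k_i,q_i,\delta)$-regular pairs, its output satisfies
$$F_W(\hat{\mathcal P})^t\ \ge\ \delta^Kn^{-\varepsilon}\sum_ik_i^2q_i^t .$$

### 2.4. *The obstruction when $t$ is not an integer*

Let $j=\lceil t\rceil$. Choose constants $\chi,r,a>0$ with
$$t<1/\chi<r<j,\qquad(\chi-2a)r>1 .$$
Put $\sigma=1-(j-1)/t>0$ and $R=jr/(j-r)$. Choose integers $L_1\ge(3r+3)/\sigma$ and $L_2\ge1+R/t$, and set
$$n_1=k^{L_1},\qquad n_2=n_1^{L_2},\qquad p=n_1^{-1/t},\qquad q=k^{-\chi}.$$

Under $\mathbb Q_k$, the graph $G$ is bipartite with sides of sizes $n_1$ and $n_2$, and its edges are independent with probability $p$. Under $\mathbb P_k$, we also choose $k$ nodes uniformly on each side and add between them an independent random bipartite graph $\Gamma$ with edge probability $q$. The conditioning event in Theorem 2.1(b) is
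$$\mathcal E=\{\text{every set of }m\le k^a\text{ nodes spans at most }rm\text{ edges of }\Gamma\}.$$

Conditioning of this kind is used for planted dense subgraphs by Dhawan *and others* (2023). Buhai *and others* (2023) use unbalanced bipartite problems as barriers to semi-random algorithms. Here the imbalance exploits the fact that degrees are integers. A node on the small side can help a subgraph count only if its degree exceeds $t$. Its degree must then be at least $j$, and small subgraphs of $\Gamma$ have few such nodes.

### 2.5. *Extracting dense subnetworks for every $\lambda$*

The subnetworks in Section 2.4 have vanishing density. The next theorem shows that this is necessary for the obstruction.

**THEOREM 2.4** Fix $\lambda,\gamma,\varepsilon\in(0,1)$. There are randomized polynomial-time algorithms that, for every $W$ and with probability at least $1-2^{-n}$, return

**(a)** a set $\hat S$ with $\Phi_W(\hat S)\ge(1-\varepsilon)\Phi_W(H)$ for every set $H$ with $\rho_W(H)\ge\gamma$;

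**(b)** a configuration $\hat{\mathcal P}$ with $F_W(\hat{\mathcal P})\ge c\,F_W(\mathcal P)$ for every $\mathcal P$ with $\rho_W(\mathcal P)\ge\gamma$, where $c=c(\lambda,\gamma)>0$.

The returned sets may have density below $\gamma$. Sampling methods for dense subgraphs guess about $\log n$ nodes at a cost of a factor $n$ each. Algorithm 3 may guess as many, but each guess is paid for by progress in a multiplicative-weights potential (Arora *and others*, 2012), so the total cost is polynomial.

**Algorithm 3: Capturing part of a dense subnetwork**

*Input:* $W$, an integer $k$ and $\eta\in(0,1)$. Put $s_i=2^ik$, $p_i=4\cdot2^{-\lfloor i/t\rfloor}$ and $i_0=\lceil12t/\eta\rceil$. Start with $\nu$ uniform on $V$.

1. For $i\ge0$, let $T_i=\{y:\nu_y>1/s_i\}$, and let $\nu^i$ be $\nu$ with its entries on $T_i$ set to zero. Let $B_i$ consist of the $\min(s_i,n)$ nodes with the largest entries of $W\nu^i$. Put $U_i=\bigcup_{l\le i}(T_l\cup B_l)$.
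2. If $\Phi_W(S(\nu^i,s_i))\ge k$ for some $s_i<n$, return that set.
3. Draw $i\ge1$ with probability $2^{-i}$. If $i\le i_0$, return $U_{i_0}$.
4. Draw $x$ uniformly from $U_i$. Multiply $\nu_y$ by $1+W_{xy}/p_{i-1}$ for each $y\notin T_{i-1}$, renormalize, and go to step 1.

The algorithm aborts after more than $\log_2n$ updates, or if it reaches step 4 with $i>1+\log_2n$.

**LEMMA 2.5** Let $H\ne\emptyset$ satisfy $|H|\le k$ and $W(x,H)\ge\eta k$ for all $x\in H$. With probability at least $\frac12n^{-16t/\eta}$, Algorithm 3 returns a set $U$ such that either $\Phi_W(U)\ge k$, or
$$|U|\le2^{i_0+2}k\quad\text{and}\quad|U\cap H|\ge\eta2^{-i_0-2}k .$$

## 3. APPLICATION TO SUBNETWORK-LEVEL INFERENCE

A permutation test based on a heuristic search is valid when the covariate has no effect anywhere. The usual proof of strong error control needs more, namely an upper bound on the maximum over all null subnetworks (Westfall and Young, 1993). Theorem 2.4(a) supplies such a bound.

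Let a finite group $\mathcal G$ act on the data, and let $W^g$ be the score matrix of the data transformed by $g$. Let $W_0^g$ be $W^g$ with its nonnull entries set to zero, and write $W_0=W_0^{\rm id}$. We assume that
$$(W_0^{g})_{g\in\mathcal G}\overset{d}{=}(W_0^{gh})_{g\in\mathcal G}\quad\text{for all }h\in\mathcal G. \tag{3.1}$$
This holds in a two-sample study with independent participants if scores are computed edge by edge and the null edges have the same joint law in both groups. That law may have any dependence structure.

Fix $\alpha\in(0,1)$ and $M\ge1/\alpha$, and draw $g_1,\dots,g_M$ independently and uniformly from $\mathcal G$. Run the algorithm of Theorem 2.4(a) on each $W^{g_m}$ to obtain $\hat S_m$. Let $\hat c$ be the $\lceil(1-\alpha)(M+1)\rceil$th smallest of the values $\Phi_{W^{g_m}}(\hat S_m)/(1-\varepsilon)$. Let $c^*$ be the same order statistic of the exact maxima $\max_S\Phi_{W^{g_m}}(S)$.

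**COROLLARY 3.1** We always have $\hat c\le c^*/(1-\varepsilon)$. Under (3.1), with probability at least $1-\alpha-M2^{-n}$,
$$\rho_{W_0}(S)\le\max\{\gamma,(\hat c/|S|)^{1/t}\}\quad\text{for all nonempty }S\subseteq V. \tag{3.2}$$

On this event, every set with $\rho_W(S)>\gamma$ and $\Phi_W(S)>\hat c$ contains a nonnull edge. For indicator scores, (3.2) also bounds the number of false positives in every subnetwork. It is thus a post hoc bound in the sense of Blanchard *and others* (2020). The permutation argument is standard. The new point is that a valid threshold, within a factor $1/(1-\varepsilon)$ of that of the exhaustive scan, is computed in polynomial time.

## 4. DISCUSSION

The parameter $\lambda$ was introduced to balance the size of subnetworks against their density. Our results show that it has a computational role as well. For sparse block-random subnetworks in an uncontrolled background, the values $1/2,2/3,3/4,\dots$ admit guarantees that, on low-degree evidence, no other value admits. For subnetworks of constant density, every value is tractable.

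The guarantees concern the criterion value rather than the identity of the signal, which an arbitrary background can make unidentifiable. The exponents in the running times are large, and we have not evaluated the algorithms on data. Two questions remain open. One is whether the regularity condition (2.4) can be dropped for integer $t$, which would give ratio $n^\varepsilon$ on all inputs. The other is whether Theorem 2.1(b) can be based on a standard worst-case assumption.

## SUPPLEMENTARY MATERIAL

### S.1. *Two basic estimates*

*Proof of Lemma 2.2.* The vector $s\nu$ has entries at most 1 and sum at most $s$. Hence
$$W(B\cup B')\ge W(B,B')\ge\sum_ys\nu_yW(y,B)\ge ps^2 .$$
Since $|B\cup B'|\le2s$, we get $\Phi_W(B\cup B')\ge(ps^2)^t/(2s)^{2t-1}\ge4^{-t}sp^t$. ∎

**LEMMA S.1** Let $H_1,H_2,\dots$ be disjoint sets, and let $a_i,\phi_i>0$. Suppose that, whenever Algorithm 2 has removed fewer than $a_i$ nodes of $H_i$, it goes on to extract a set with $\Phi_W\ge\phi_i$. Then the extracted sets satisfy
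$$\sum_S|S|^2\rho_W(S)^t\ge\sum_ia_i\phi_i .$$

*Proof.* The steps that begin with fewer than $a_i$ nodes of $H_i$ removed together remove at least $a_i$ of them. So
$$\sum_S|S|\Phi_W(S)\ge\sum_i\sum_S|S\cap H_i|\Phi_W(S)\ge\sum_ia_i\phi_i.\qquad∎$$

Densities within one class $\mathcal P_l$ differ by a factor of at most 2, so
$$F_W(\mathcal P_l)^t\ge2^{-t}\sum_{S\in\mathcal P_l}|S|^2\rho_W(S)^t. \tag{S.1}$$

### S.2. *Proof of Theorem 2.3*

*Running time.* In step 4 of Algorithm 1 we have $|U''|<\beta|U'|$. The product $|U||U'|$ starts at no more than $n^2$ and stays at least 1, so the depth is less than $2L$. Each call has at most $tn^{t-1}$ children and takes time $n^{O(t)}$.

*One pair.* We claim that if a $(k,q,\delta)$-regular pair exists, with $\delta\le1/2$, then Algorithm 1 returns a set with
$$\Phi_W\ge\delta^{K_1}n^{-t/L}kq^t/(1+\log n),\qquad K_1=(5t+5)^{2L+1}. \tag{S.2}$$

Consider a call with $|U|\le|U'|$ for which there is a $(k,q,\delta)$-regular pair with $X\subseteq U$ and $Y\subseteq U'$. Regularity is symmetric, so the ordering in step 1 causes no difficulty. Let $\Phi^*$ be the best value recorded in this call. By Lemma 2.2,
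$$\mu=\sum_{x\in U}(W\nu)_x^t\le\sum_{s=1}^{|U|}\frac{4^t\Phi^*}{s}\le4^t\Phi^*(1+\log n). \tag{S.3}$$

Let $Y_0=\{y\in Y:A(y,X)\ge\delta qk/2\}$. Then $A(X,Y_0)\ge\delta qk^2/2$. For $\bar y\in Y_0^t$, put $Z(\bar y)=\sum_{x\in X}\prod_iA_{xy_i}\le c(\bar y)$. By convexity,
$$\sum_{\bar y}Z(\bar y)=\sum_{x\in X}A(x,Y_0)^t\ge2\theta k^t,\qquad\text{where }\theta=\tfrac12(\delta/2)^tkq^t .$$
Tuples with $Z<\theta$ contribute at most $\theta k^t$ to this sum. Also, $\sum_{\bar y}Z(\bar y)^2$ is at most the double sum in (2.4). By the Cauchy–Schwarz inequality, at least $\pi k^t$ tuples have $Z\ge\theta$, where $\pi=\frac14\delta(\delta/2)^{2t}$.

If $\theta\le\beta^{-t}\mu$, then (S.3) gives
$$\Phi^*\ge\delta^{4t+1}n^{-t/L}kq^t/(1+\log n). \tag{S.4}$$

Otherwise all these $\pi k^t$ tuples are heavy. By Markov's inequality, a fraction less than $\beta^t$ of $(U')^t$ is heavy, so the empty tuple is not heavy. Each of our tuples therefore has a position $i$ such that its prefix of length $i-1$ is not heavy and its prefix of length $i$ is heavy. One position $i$ serves at least $\pi k^t/t$ of them. There are at most $k^{i-1}$ prefixes and $k^{t-i}$ suffixes. So some nonheavy prefix has at least $\pi k/t$ heavy extensions in $Y_0$.

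For the corresponding child call, $A(X,Y_0\cap U'')\ge\pi\delta qk^2/(2t)$. Since $\pi\delta/(2t)\ge\delta^{5t+5}$, the pair $(X,Y_0\cap U'')$ is $(k,q,\delta^{5t+5})$-regular. The depth is less than $2L$, so on following such children from the root we reach a call where (S.4) holds with $\delta$ replaced by at least $\delta^{(5t+5)^{2L}}$. This proves (S.2).

*Deleting nodes.* For a regular pair, the Cauchy–Schwarz inequality and (2.4) give $\sum_{x\in X}A(x,Y)^t\le\delta^{-1/2}q^tk^{t+1}$. Let $u=\delta^3/16$. By Hölder's inequality, any $uk$ or fewer nodes of $X$ carry weight at most
$$u^{1-1/t}\delta^{-1/(2t)}qk^2\le u^{1/2}\delta^{-1/4}qk^2\le\delta qk^2/4 .$$
The same holds for $Y$. Deleting fewer than $uk$ nodes thus leaves a $(k,q,\delta/2)$-regular pair.

*Several pairs.* Apply Lemma S.1 with $a_i=uk_i$ and with $\phi_i$ given by (S.2) for $\delta/2$. Let $\rho_{\max}$ be the largest extracted density. The sets with $\rho_W^t\le\rho_{\max}^t/n^2$ together contribute at most $\rho_{\max}^t$ to $\sum_S|S|^2\rho_W(S)^t$, which is less than the densest set contributes. The other sets lie in $O(\log n)$ classes. By (S.1), the best class loses only a factor $O(\log n)$. Since $t/L\le\varepsilon/2$ and $\delta\le1/2$, all logarithms and constants can be absorbed into $\delta^Kn^{-\varepsilon}$. ∎

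### S.3. *Proof of Theorem 2.1(a)*

Here $t\ge2$, so $\lambda\ge1/2$. Put $F_c=A(V_c)/|V_c|^{2\lambda}$. Hölder's inequality gives $F_A(\mathcal P)^t\le\sum_cF_c^t$. Let $\delta=2^{-t-1}$. We show that, with probability $1-n^{-\omega(1)}$, a given $V_c$ contains disjoint $(k_i,q_i,\delta)$-regular pairs with
$$F_c^t\le O(\log^{4t}n)\sum_ik_i^2q_i^t. \tag{S.5}$$
A union bound over $c$ and Theorem 2.3 then give (2.3) for large $n$.

Write $v=|V_c|$. If $A(V_c)\le v\log^4n$, then $F_c\le\log^4n$. In that case one signal edge gives (S.5), unless $F_c=0$ and there is nothing to prove. By Chernoff's inequality we may otherwise assume that
$$v\log^4n<A(V_c)\le2\,\mathbb EA(V_c).$$

Take the pair of blocks with the largest expected weight, splitting the block into halves if the two coincide. This gives nonrandom disjoint sets $X,Y\subseteq V_c$ with a common edge probability $q$, such that $k=|X|\le|Y|$ and $qk|Y|\ge\mathbb EA(V_c)/(4b^2)$. Hence $A(V_c)\le8b^2qkv$. For large $n$ it follows that $qk\ge\log^3n$. Since $\lambda\ge1/2$ and $v\ge k$, it also follows that
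$$F_c\le8b^2qk^{2-2\lambda},\quad\text{that is,}\quad F_c^t=O(k^2q^t).$$

Shrink $Y$ to a fixed subset of size $k$. With probability $1-n^{-\omega(1)}$, all degrees between $X$ and $Y$ lie in $[qk/2,2qk]$. There are two cases.

- Suppose $kq^t\ge\log^2n$. Then $kq^2\ge\log^2n$, so with probability $1-n^{-\omega(1)}$ any two nodes on one side have at most $2kq^2$ common neighbors on the other. Each double sum in (2.4) is at most
$$k^2(2kq^2)^t+k(2kq)^t\le2^{t+1}k^{t+2}q^{2t}.$$
Thus $(X,Y)$ is $(k,q,\delta)$-regular, and (S.5) holds.
- Suppose $kq^t<\log^2n$. By König's theorem, the degree bounds give a matching with at least $k/4\ge k^2q^t/(4\log^2n)$ edges. Its edges give (S.5). ∎

### S.4. *Proof of Theorem 2.1(b)*

*The event $\mathcal E$.* For $m\le k^a$ we have $m^2q\le1$. A union bound gives
$$\mathbb P_k(\mathcal E^c)\le\sum_{1\le m\le k^a}(2k)^m(m^2q)^{rm}\le\sum_{m\ge1}\big(2k^{1-(\chi-2a)r}\big)^m=o(1).$$

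*Assertion 1.* Let $\mathbb P'$ be $\mathbb P_k$ conditioned on $\mathcal E$. For an edge set $J$, put
$$h_J=\prod_{e\in J}\frac{G_e-p}{\sqrt{p(1-p)}}.$$
These functions form an orthonormal basis under $\mathbb Q_k$, and $\mathbb E_{\mathbb P'}h_J=\mathbb P'(J\subseteq\Gamma)\{(1-p)/p\}^{|J|/2}$. By the Cauchy–Schwarz inequality, it suffices to prove that
$$\Sigma=\sum_{1\le|J|\le k^a/2}\mathbb P'(J\subseteq\Gamma)^2p^{-|J|}\le4/k^2 .$$

Let $J$ touch $u$ nodes on the small side and $v$ on the large side. The planted node sets remain uniform under $\mathbb P'$, so $\mathbb P'(J\subseteq\Gamma)\le(k/n_1)^u(k/n_2)^v$. Using this bound for one of the two factors,
$$\Sigma\le\mathbb E_{\mathbb P'}\sum_{J\subseteq\Gamma,\ 1\le|J|\le k^a/2}(k/n_1)^u(k/n_2)^v\,n_1^{|J|/t}.$$

Each $J$ in this sum touches at most $k^a$ nodes, so $\mathcal E$ gives $|J|\le r(u+v)$. The number of such $J$ with given $(u,v)$ is therefore at most
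$$k^{u+v}(k^2+1)^{r(u+v)}\le k^{(3r+1)(u+v)}.$$

Suppose that $u'$ small-side nodes have degree at least $j$ in $J$, and that they meet $e'$ edges of $J$. Then $ju'\le e'\le r(u'+v)$, which gives $e'\le Rv$. Every other small-side node has degree at most $j-1$, so $|J|\le(j-1)u+Rv$. Consequently,
$$n_1^{-u}n_2^{-v}n_1^{|J|/t}\le n_1^{-\sigma u-v}\le k^{-(3r+3)(u+v)} .$$
Hence $\Sigma\le\sum_{u,v\ge1}k^{-u-v}\le4/k^2$.

*The reduction for assertion 2.* Let $n_0=n_1+n_2$, $s_0=n_0^{\lceil2/\lambda\rceil}$, $n=(s_0n_0)^4$ and $C=\lfloor n/(k\log k)\rfloor$. Given $G$, draw independent uniform injections $\pi_1,\dots,\pi_C$ of its nodes into a set $V$ of size $n$. Let $W$ be the adjacency matrix of the union of the $C$ copies of $G$.

*The value under $\mathbb Q_k$.* A set of $s$ nodes of $G$ spans a binomial number of edges, with mean at most $p\min(s,n_1)s\le s^{1+\lambda}$. By the exponential moment bound, this number exceeds $2s^{1+\lambda}+2s\log n_0$ with probability at most $n_0^{-2s}$. So, with probability $1-o(1)$,
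$$G(S)\le\Lambda|S|^{1+\lambda}\quad\text{for all }S,\qquad\text{where }\Lambda=4(1+\log n_0).$$

We transfer this bound to $W$. With probability $1-o(1)$, every node of $V$ lies in at most $3n_0$ copies, and so has degree at most $3n_0^2$. This gives $W(S)\le3|S|^{1+\lambda}$ whenever $|S|\ge s_0$.

Now fix $S\subseteq V$ of size $s<s_0$, and let $b_c$ be the number of its nodes in copy $c$. Then $\Pr(b_c\ge m)\le(sn_0/n)^m\le n^{-3m/4}$. For $I=\sum_cb_c\mathbf 1\{b_c\ge2\}$, independence gives
$$\mathbb E\,n^{I/4}\le\Big(1+\sum_{m\ge2}n^{-m/2}\Big)^C\le e^2 .$$
Thus $\Pr(I\ge8s)\le e^2n^{-2s}$, and with probability $1-o(1)$ we have $I<8s$ for all such $S$. In that case
$$W(S)\le\Lambda\sum_{c:\,b_c\ge2}b_c^{1+\lambda}\le8\Lambda s^{1+\lambda}.$$
Hölder's inequality gives $\sum_c|V_c|^{1+\lambda}\le n^{1-\lambda}N(\mathcal P)^\lambda$ for every configuration. Therefore, with probability $1-o(1)$,
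$$\max_{\mathcal P}F_W(\mathcal P)\le8\Lambda n^{1-\lambda}=O(n^{1-\lambda}\log k). \tag{S.6}$$

*The value under $\mathbb P_k$.* Let $H$ be the set of $2k$ planted nodes. Put $V_c=\pi_c(H)\setminus\bigcup_{c'\ne c}\pi_{c'}(H)$, discarding sets of fewer than two nodes. Let $A$ consist of the edges of $\pi_c(\Gamma)$ inside $V_c$, for all $c$. Given $H$ and the injections, this is a 2-block signal model, and $W\ge A$.

Each edge of each copy of $\Gamma$ is lost with probability at most $4kC/n\le4/\log k$. By Markov's inequality, with probability $1-o(1)$ at least half of these edges survive. Also, with probability $1-o(1)$, $\Gamma$ has at least $qk^2/2$ edges. On these events,
$$F_A(\mathcal P)\ge\frac{Cqk^2/2}{(4Ck^2)^\lambda}=\Omega\big(n^{1-\lambda}k^{1/t-\chi}/\log k\big). \tag{S.7}$$

Since $1/t>\chi$ and $n=k^{O(1)}$, we can fix $\varepsilon>0$ with $n^{2\varepsilon}\le k^{1/t-\chi}$ for large $k$. Run the assumed algorithm on $W$, and decide for $\mathbb P_k$ if $F_W(\hat{\mathcal P})>8\Lambda n^{1-\lambda}$. By (S.6), (S.7) and (2.3), both error probabilities tend to zero. ∎

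### S.5. *Proof of Lemma 2.5*

Let $\Psi(\nu)=|H|^{-1}\sum_{y\in H}\log_2\nu_y$. It starts at $-\log_2n$ and is never positive. Put $U_{-1}=\emptyset$, and note that $|U_i|\le4s_i$.

Consider a round in which step 2 does not return. Lemma 2.2 shows that $(W\nu^i)_x<p_i$ for every $x\notin U_i$. Let $i$ be the least index such that
$$|H\cap(U_i\setminus U_{i-1})|\ge\eta k2^{-i-2}.$$
It exists because $|H|\ge\eta k$ and $U_i=V$ once $s_i\ge n$. It satisfies $i\le1+\log_2n$. By minimality, $|H\cap U_{i-1}|\le\eta k/2$.

If $i\le i_0$, then $U_{i_0}$ has the required properties, and it is returned with probability at least $1/2$.

If $i>i_0$, call the round *correct* when the algorithm draws this $i$ and a node $x\in H\cap(U_i\setminus U_{i-1})$. This has probability at least
$$2^{-i}\cdot\frac{\eta k2^{-i-2}}{4s_i}=\eta2^{-3i-4}\ge2^{-4i}.$$
In a correct round the normalizing constant is $1+(W\nu^{i-1})_x/p_{i-1}<2$. Moreover, $W(x,H\setminus T_{i-1})\ge\eta k/2$. Using $\log(1+w/p)\ge w\log(1+1/p)$ for $w\in[0,1]$, we see that $\Psi$ increases by at least
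$$\frac\eta2\log_2\frac1{p_{i-1}}-1\ \ge\ \frac\eta2\Big(\frac it-4\Big)-1\ \ge\ \frac{\eta i}{4t}\ \ge\ 3 .$$

A run of correct rounds therefore never aborts. By backward induction along such runs, the probability of success from state $\nu$ is at least $\frac12\,2^{16t\Psi(\nu)/\eta}$, because the increase in $\Psi$ offsets the factor $2^{-4i}$ in each round. At the initial state this bound equals $\frac12n^{-16t/\eta}$. ∎

### S.6. *Proof of Theorem 2.4*

**(a)** Let $H$ maximize $\Phi_W$ among sets of density at least $\gamma$, and let $k=|H|$. Fix $\eta\in(0,\gamma/5)$ so small that
$$\Big(\frac{1-5\eta/\gamma}{1+\eta}\Big)^t\ge1-\varepsilon .$$
Sets with fewer than $1/\eta$ nodes can be enumerated, so assume $k\ge1/\eta$. It suffices to succeed with probability $n^{-O(1)}$, since we can repeat and keep the best set. In particular, we may guess $k$ and any bounded number of nodes or bounded integers.

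*Covering most of the weight.* Start from $U=\emptyset$. While $W(H\setminus U)>2\eta k^2$, repeatedly deleting nodes of degree less than $\eta k$ from $H\setminus U$ leaves a nonempty set to which Lemma 2.5 applies. A fresh run of Algorithm 3 then has probability $n^{-O(1)}$ of doing one of two things. It may return a set with $\Phi_W\ge k\ge\Phi_W(H)$, and then we are done. Or it may return $O(k)$ nodes that include $\Omega(k)$ new nodes of $H$, and we add these to $U$.

Only a bounded number of runs is needed. The algorithm guesses that number and needs no other knowledge of $H$. So we may assume that, for a constant $K'$,
$$|U|\le K'k,\qquad W(H\setminus U)\le2\eta k^2 .$$

*Linearization.* We adapt the exhaustive sampling method of Arora *and others* (1999). For $x\in U$, put $\tilde W_{xy}=W_{xy}$ if $y\in U$ and $\tilde W_{xy}=2W_{xy}$ otherwise. For $z\in[0,1]^V$ and $h=\mathbf 1_H$,
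$$z^\top Wz\ge\sum_{x\in U}z_x(\tilde Wz)_x,\qquad\sum_{x\in U}h_x(\tilde Wh)_x\ge W(H)-2\eta k^2 .$$

Let $m=\lceil(K'/\eta)^2\rceil$. For independent uniform $y_1,\dots,y_m\in H$, the estimate $d_x=(k/m)\sum_i\tilde W_{xy_i}$ satisfies $\mathbb E|d_x-(\tilde Wh)_x|\le k/\sqrt m$. So some choice of these nodes gives $\sum_{x\in U}|d_x-(\tilde Wh)_x|\le\eta k^2$. Guess that choice, and solve the linear program
$$\max\sum_{x\in U}d_xz_x\quad\text{subject to}\quad z\in[0,1]^V,\quad\sum_xz_x=k,\quad\sum_{x\in U}|d_x-(\tilde Wz)_x|\le\eta k^2 .$$
Since $h$ is feasible, the solution satisfies
$$z^\top Wz\ge\sum_{x\in U}d_xh_x-\eta k^2\ge W(H)-4\eta k^2 .$$

*Rounding.* Put each $x$ in $S$ independently with probability $z_x$. Then $\mathbb EW(S)=z^\top Wz$, and
$$\mathbb E|S|^{1+\lambda}\le(k^2+k)^{(1+\lambda)/2}\le(1+\eta)k^{1+\lambda}.$$
Let $\theta=(W(H)-5\eta k^2)/\{(1+\eta)k^{1+\lambda}\}$. The variable $W(S)-\theta|S|^{1+\lambda}$ has mean at least $\eta k^2\ge1$ and is at most $n^2$. It is therefore positive with probability at least $n^{-2}$. In that case $\Phi_W(S)\ge\theta^t\ge(1-\varepsilon)\Phi_W(H)$.

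**(b)** Run Algorithm 2 with the routine of part (a), using exponent $t+1$ in place of $t$, density $\gamma/4$ and accuracy $1/2$. Include the heaviest remaining edge among the routine's candidates, so that its output has positive weight. By repetition, all calls succeed with probability at least $1-2^{-n}$.

Let $\rho_W(\mathcal P)\ge\gamma$. The sets $V_c$ with density at least $\gamma/2$ satisfy $\sum|V_c|^2\ge\gamma N(\mathcal P)/2$. While such a set has lost fewer than $\gamma|V_c|/8$ nodes, it retains weight at least $\gamma|V_c|^2/4$. The routine then returns $S$ with $|S|\rho_W(S)^{t+1}\ge\frac12(\gamma/4)^{t+1}|V_c|$. Lemma S.1, with exponent $t+1$, gives
$$\sum_S|S|^2\rho_W(S)^{t+1}\ge c'N(\mathcal P)$$
for some $c'=c'(\lambda,\gamma)>0$. By (S.1), the left side is at most
$$\sum_{l\ge0}2^{-l}2^tF_W(\mathcal P_l)^t\le2^{t+1}F_W(\hat{\mathcal P})^t,$$
where the sum runs over nonempty classes. Since $N(\mathcal P)\ge F_W(\mathcal P)^t$, the claim follows. ∎

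### S.7. *Proof of Corollary 3.1*

The first claim holds because $\Phi_{W^{g_m}}(\hat S_m)$ is at most the exact maximum.

For the second, let $T(W)=\max\{\Phi_W(S):\rho_W(S)\ge\gamma\}$, with value zero if no set qualifies. This function is nondecreasing in the entries of $W$. Put $g_0={\rm id}$ and $T_m=T(W_0^{g_m})$. If $h$ is an independent uniform element of $\mathcal G$, then $g_0h,\dots,g_Mh$ are independent and uniform. So (3.1) makes $T_0,\dots,T_M$ exchangeable, as in Hemerik and Goeman (2018). Hence, with probability at least $1-\alpha$, $T_0$ is at most the $\lceil(1-\alpha)(M+1)\rceil$th smallest of $T_1,\dots,T_M$.

By Theorem 2.4(a), with probability at least $1-M2^{-n}$,
$$T_m\le T(W^{g_m})\le\Phi_{W^{g_m}}(\hat S_m)/(1-\varepsilon)\quad\text{for all }m\ge1 .$$
On both events $T(W_0)\le\hat c$, which implies (3.2). ∎
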